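# DETERMINANTAL DEGREES AND OPTIMAL "VALUATED INDEPENDENT ASSIGNMENTS" UNDER RANDOM WIRING

Claude

*Autonomous unpublished manuscript*

## Abstract

The arcs of a valuated independent assignment problem are divided into cables of sizes $N_1,\dots,N_k$, and each cable is wired independently and uniformly at random. For a matrix over any non-Archimedean valued field whose wires are rank-one terms of bounded degree, the optimal assignment is shown to exceed the true largest degree of a minor by $O(\sum_j\sqrt{N_j})$ on average, with no assumption of genericity. For an arbitrary valuated structure in which each arc gains at most 1, the expected optimum is shown to equal the least Bethe value of an equilibrium of random potentials, up to $O((\min_j N_j)^{-1/8})$ per arc, whatever the number of cables.

## Introduction

Iri and Tomizawa [1] were led to the independent assignment problem by the "order of complexity" of an electrical network, which is the degree of a determinant. Murota's extension to valuated matroids [2], [3] covers systems assembled from arbitrary linear subsystems. This theory leaves two questions about a large system unanswered.

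First, the optimal assignment gives the true degree when the coupling parameters are algebraically independent. When they are all equal, as for plain wires, terms may cancel and it is only an upper bound. How much is lost? Secondly, the algorithms need the complete wiring diagram. Can the optimum be predicted from the unconnected parts?

We shall answer both questions when the $n$ wires are grouped in "cables" and only the order within each cable is random. There may be any number of cables, and what they connect is arbitrary.

- Theorem 1 bounds the expected loss by $4W\sqrt{N_j}$ for a cable of $N_j$ scalar wires of degree at most $W$. It applies to ranks over every field, and to the order of complexity of systems of bounded index.
- Theorem 2 gives a formula for the expected optimum of any valuated problem, representable or not, under the normalization (2.1). The error is $O(nN^{-1/8})$, where $N$ is the size of the smallest cable.

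Thus cables of a large fixed size give any prescribed accuracy per wire, however large the system may be.

The closest predecessor of Theorem 1 is the rank formula of Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [4], which settled a conjecture of Lelarge [5]. It shows, under moment conditions on the degrees, that the rank of a sparse random matrix is within $o(n)$ of the matching number.

Formulas of the type of Theorem 2 are known for ordinary matchings through the work of Karp and Sipser [6], Mézard and Parisi [7], Aldous [8], Bordenave, Lelarge and Salez [9], and Enriquez, Liu, Ménard and Perchet [10]. In those models the graph is locally a tree, whereas a valuated matroid need have no local structure. Hessler and Wästlund [11] admit polymatroids on both vertex sets, for the complete bipartite graph with exponential costs.

Several ideas are borrowed. The appended columns in §3 are a form of the "pinning" used in [4]. Lemma 5 rests on the adaptive interpolation of Barbier and Macris [12], here applied to two systems at once so that each supplies the potentials on one side. The link between Bethe values and large covers is familiar from Vontobel [13]. Lemmas 4 and 6 adapt Aldous's optimality argument [8] to valuated matroids.

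## 1. Preliminaries from Valuated Matroid Theory

Let $V$ be a finite set. A function $f:2^V\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, is called $M^\natural$-concave if, for all $S,S'$ and $i\in S-S'$, the sum $f(S)+f(S')$ is at most $f(S-i)+f(S'+i)$ or at most $f(S-i+j)+f(S'+i-j)$ for some $j\in S'-S$. Valuated matroids are examples. So is the function which is $0$ on the independent sets of a matroid and $-\infty$ elsewhere.

For a "potential" $\zeta\in\mathbb R^V$ we write $\zeta(S)=\sum_{i\in S}\zeta_i$ and

(1.1) $\quad g(\zeta)=\max_S\,[f(S)-\zeta(S)].$

The following facts will be used without proof ([14], Chapters 6 and 8).

(I) $M^\natural$-concavity is preserved by adding a linear function, by complementing the argument, by direct sums, and by the projection $S\mapsto\max\{f(S')\mid S'\cap V'=S\}$ to a subset $V'$.

(II) A set $S$ with $f(S)>-\infty$ maximizes $f$ if $f(S)\ge f(S')$ whenever $|S\triangle S'|\le2$.

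(III) The convex function $g$ is submodular: $g(\zeta)+g(\zeta')\ge g(\zeta\vee\zeta')+g(\zeta\wedge\zeta')$.

(IV) If $f,f'$ are $M^\natural$-concave and $f+f'\not\equiv-\infty$, then
$$\max(f+f')=\min_{p\in\mathbb R^V}[\max(f-p)+\max(f'+p)].$$

Let $K$ be a field with a "degree", i.e. the negative of a real non-Archimedean valuation. The main example is a field of rational functions in $s$. When indeterminates are adjoined to $K$, the degree of a polynomial in them is defined as the largest degree of its coefficients. For a matrix $U$, let $\delta(U)$ be the largest degree of a minor, the empty minor having degree $0$.

(V) If $U$ has row set $I$ and column set $J$, then $S\mapsto\deg\det U[I-S,\,J\cap S]$ is a valuated matroid on $I\cup J$, where nonsquare submatrices are given the value $-\infty$ [15].

(VI) Adding to a row or column a multiple of another, with a multiplier of degree $\le0$, leaves $\delta$ unchanged. Appending a row or column with entries of degree $\le W$, where $W\ge0$, increases $\delta$ by an amount in $[0,W]$.

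Property (VI) follows from multilinearity and Laplace expansion.

## 2. Description of the Problem

Let $V$ be the disjoint union of $V_1$ and $V_2$, each partitioned into $k$ parts with $|V_1^j|=|V_2^j|=N_j\ge1$. We call $(V_1^j,V_2^j)$ the $j$-th *cable*, and its two members its *sides*. Put $n=\sum_jN_j$ and $N=\min_jN_j$.

A *wiring* $\pi$ consists of a bijection $V_1^j\to V_2^j$ for each $j$, regarded as a set of $n$ arcs. These bijections will always be uniformly random and independent.

Let $f$ be an $M^\natural$-concave function on $2^V$. For $B\subseteq\pi$, let $\partial_1B$ and $\partial_2B$ be its sets of ends in $V_1$ and $V_2$. The *valuated independent assignment problem* is to find
$$\operatorname{opt}(\pi)=\max_{B\subseteq\pi}f\bigl(\partial_1B\cup(V_2-\partial_2B)\bigr).$$
Equivalently, $f$ is maximized over the sets which contain exactly one end of every arc. From §4 on we assume

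(2.1) $\quad f(S-u)\ge f(S)-1\ \ (u\in V_1),\qquad f(S+v)\ge f(S)\ \ (v\in V_2)$

for all $S$. Then $f(V_2)$ is finite, and an arc gains at most 1.

**Example 1.** Take matroids on $V_1$ and $V_2$ and vertex weights $w\ge0$. Put $f(X\cup(V_2-Y))=|X|-w(X)-w(Y)$ if $X$ and $Y$ are independent, and $-\infty$ otherwise. This is the problem of [1] with the requirement of maximum cardinality replaced by a unit reward per arc. In general $f$ need not split into a function on $V_1$ and a function on $V_2$.

**Example 2.** Let $T_0$ be any matrix over $K$, and let $\gamma\in K$ have degree $W\ge0$. Let $\alpha_u$ $(u\in V_1)$ and $\beta_v$ $(v\in V_2)$ be column vectors with entries of degree $\le0$. Put

(2.2) $\quad T_\pi=T_0+\gamma\sum_{(u,v)\in\pi}\alpha_u\beta_v^{\mathsf T},\qquad \hat T_\pi=T_0+\gamma\sum_{(u,v)\in\pi}x_u\,\alpha_u\beta_v^{\mathsf T},$

where the $x_u$ are indeterminates. The first is the actual matrix, and the second is its generic version.

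Border $T_0$ with the columns $\gamma\alpha_u$, the rows $\beta_v^{\mathsf T}$ and a zero corner. Let $f$ be the projection to $V$ of the valuated matroid (V) of this bordered matrix. A minor of $\hat T_\pi$ is multilinear in the $x_u$. Its coefficient of $\prod_{u\in X}x_u$ is, up to sign, the corresponding minor of $T_0$ bordered by the columns $X$ and the rows $\pi(X)$. Hence

(2.3) $\quad \delta(T_\pi)\le\delta(\hat T_\pi)=\operatorname{opt}(\pi).$

If $W\le1$, expansion along a bordering column or row gives (2.1).

Our problems are to bound the gap in (2.3) and to evaluate $\mathbb E\operatorname{opt}(\pi)$.

## 3. Cancellation in a Randomly Wired Matrix

**Lemma 1.** Let $U$ be a matrix, and let $\alpha,\beta$ have entries of degree $\le0$. Obtain $U^c$, $U^r$ and $U^{cr}$ by appending the column $\gamma\alpha$, the row $\gamma\beta^{\mathsf T}$, and both (with a zero corner). Then, for a new indeterminate $x$,

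(3.1) $\quad \delta(U+x\gamma\alpha\beta^{\mathsf T})-\delta(U+\gamma\alpha\beta^{\mathsf T})\le[\delta(U^{cr})-\delta(U^c)]-[\delta(U^r)-\delta(U)].$

*Proof:* Apply (III) to the valuated matroid of $U^{cr}$, with potentials vanishing except at the new column and the new row. For large $\lambda$, the pairs $(0,0)$, $(\lambda,-\lambda)$, $(\lambda,0)$, $(0,-\lambda)$ give $g$ the values $\delta(U^{cr})$, $\delta(U)+\lambda$, $\delta(U^r)$, $\delta(U^c)+\lambda$. Therefore

(3.2) $\quad \delta(U)\ge\delta(U^c)+\delta(U^r)-\delta(U^{cr}),$

and the right-hand side $D$ of (3.1) is nonnegative.

By (VI), the right-hand side of (3.2) is unchanged when $U$ is replaced by $U'=U+\gamma\alpha\beta^{\mathsf T}$. Thus (3.2) for $U'$ gives $\delta(U')\ge\delta(U)-D$.

A minor of $U+x\gamma\alpha\beta^{\mathsf T}$ has the form $a+xb$. Its degree is $\max(\deg a,\deg b)=\max(\deg a,\deg(a+b))$. Consequently $\delta(U+x\gamma\alpha\beta^{\mathsf T})=\max(\delta(U),\delta(U'))$, and (3.1) follows.

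**Theorem 1.** For the matrices (2.2),

(3.3) $\quad 0\le\mathbb E\,[\operatorname{opt}(\pi)-\delta(T_\pi)]\le4W\sum_{j=1}^k\sqrt{N_j}.$

*Proof:* We introduce the indeterminates one cable at a time. While treating one cable, we condition on the others and absorb their terms into $T_0$, enlarging $K$ if necessary. It thus suffices to treat a single cable of size $N$.

Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be independent uniform orderings of its sides, the arcs being $(u_i,v_i)$. Put $L=\lceil\sqrt N\rceil$. For $0\le l\le L\le t\le N$, let $U(l,t)$ be the matrix
$$T_0+\gamma\sum_{L<i\le t}x_i\alpha_{u_i}\beta_{v_i}^{\mathsf T}+\gamma\sum_{i>t}\alpha_{u_i}\beta_{v_i}^{\mathsf T}$$
with the columns $\gamma\alpha_{u_1},\dots,\gamma\alpha_{u_l}$ appended.

For $t>L$, let $U^\circ(l,t)$ be the same matrix without the term $i=t$. Let $c(l,t)\in[0,W]$ be the expected increase of $\delta$ when the row $\gamma\beta_{v_t}^{\mathsf T}$, padded with zeros, is appended to $U^\circ(l,t)$.

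Suppose $l<L$. Neither $u_t$ nor $u_{l+1}$ occurs in $U^\circ(l,t)$, and interchanging them preserves the distribution. Hence Lemma 1, applied to $U^\circ(l,t)$, gives

(3.4) $\quad \mathbb E\,[\delta(U(l,t))-\delta(U(l,t-1))]\le c(l+1,t)-c(l,t).$

The left-hand side telescopes in $t$, and the right-hand side in $l$. Summing over both, we find an $l<L$ with
$$\mathbb E\,[\delta(U(l,N))-\delta(U(l,L))]\le W(N-L)/L.$$

When all $L$ columns are appended, the terms $i\le L$ of $T_\pi$ or $\hat T_\pi$ can be removed by column operations. So (VI) gives
$$\delta(\hat T_\pi)\le\delta(U(L,N))\le\delta(U(l,N))+LW,$$
$$\delta(T_\pi)\ge\delta(U(L,L))-LW\ge\delta(U(l,L))-LW.$$
The expected gap is therefore at most $W(2L+N/L-1)\le4W\sqrt N$.

**Corollary 1.** Let $T_0,\alpha_u,\beta_v$ have entries in any field, and take $\gamma=1$. Then
$$0\le\mathbb E\,[\operatorname{rank}\hat T_\pi-\operatorname{rank}T_\pi]\le4\sum_j\sqrt{N_j}.$$

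*Proof:* Apply Theorem 1 to $sT_\pi$, noting that $\delta(sU)=\operatorname{rank}U$ when $U$ does not involve $s$.

Next let $T_0$ be a square polynomial matrix in $s$, let $\alpha_u,\beta_v$ be constant, and take $\gamma=1$. The *order of complexity* of the system $T_\pi(d/dt)\,y=0$ is $\deg\det T_\pi$. For an integer $\nu\ge1$, we say that the system has *index at most $\nu$* if $T_\pi$ is nonsingular and the entries of $T_\pi^{-1}$ have degree at most $\nu-1$. For pencils this is the usual Kronecker index. Let $\mathcal E_\nu$ denote this event.

**Corollary 2.** We have $\deg\det T_\pi\le\deg\det\hat T_\pi$ and
$$\mathbb E\bigl[\deg\det\hat T_\pi-\deg\det T_\pi\,;\ \mathcal E_\nu\bigr]\le4(\nu-1)\sum_j\sqrt{N_j}.$$

*Proof:* On $\mathcal E_\nu$ the inverse of $s^{\nu-1}T_\pi$ has entries of degree $\le0$. By Jacobi's identity, the full determinant then attains $\delta(s^{\nu-1}T_\pi)$. The difference in question is therefore at most $\delta(s^{\nu-1}\hat T_\pi)-\delta(s^{\nu-1}T_\pi)$, and Theorem 1 applies with $W=\nu-1$.

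**Remark 1.** In Corollary 1 take one cable, $T_0=0$, and unit vectors for $\alpha_u,\beta_v$. Then $T_\pi$ is the biadjacency matrix of the random bipartite multigraph with prescribed degrees (the configuration model), and $\operatorname{rank}\hat T_\pi$ is its matching number. The two ranks differ by at most $4\sqrt n$ on average, over every field and for all degree sequences with $n$ edges. For this model, that is a quantitative form of the asymptotic equality in [4], with no moment condition.

**Remark 2.** The gap need not be bounded. For a random permutation matrix $\Pi$ of order $N$, the corank of $\Pi-I$ is the number of cycles, whose mean is $1+\frac12+\dots+\frac1N$. The generic corank is $0$. We do not know the true worst-case order between $\log N$ and $\sqrt N$.

## 4. Thresholds associated with a Partially Cut Wiring

A *state* consists of a wiring, some of whose arcs are *cut*, together with a potential $\zeta_i$ at each end $i$ of a cut arc. Such ends are called *loose*, and the uncut arcs *intact*. The *value* of the state is
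$$Z=\max\Bigl\{f(S)-\sum_{i\in S,\ i\text{ loose}}\zeta_i\ \Bigm|\ S\text{ contains exactly one end of each intact arc}\Bigr\}.$$
It is finite, since $S=V_2$ is allowed. It equals $\operatorname{opt}(\pi)$ if no arc is cut, and $g(\zeta)$ if every arc is cut.

For a loose vertex $i$, let $\mu_i\in[-\infty,\infty]$ be the maximum over $S\ni i$ minus the maximum over $S\not\ni i$, both computed with $\zeta_i=0$. The *threshold* $\tau_i$ is the point of $[0,1]$ nearest to $\mu_i$. It does not depend on $\zeta_i$, and

(4.1) $\quad Z|_{\zeta_i=z}=Z|_{\zeta_i=0}-\min(\tau_i,z)\qquad(0\le z\le1).$

**Lemma 2.** Let $C$ be a set of intact arcs. Let $Z_C(z)$ be the value obtained by cutting each $e\in C$ and giving both of its ends the potential $z_e$. Then

(4.2) $\quad Z=\min_{z\in[0,1]^C}\Bigl[Z_C(z)+\sum_{e\in C}z_e\Bigr].$

Moreover, each threshold is a continuous nondecreasing function of the potentials.

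*Proof:* Suppose first that $C$ consists of all the intact arcs. Apply (IV) to $f$ minus the loose potentials, and to the function which is $0$ on the allowed sets and $-\infty$ elsewhere. The second maximum in (IV) is
$$\sum_{(u,v)\in C}\max(p_u,p_v)+\sum_{i\text{ loose}}\max(p_i,0).$$
The expression minimized in (IV) does not increase if the smaller of $p_u,p_v$ is raised to the larger, or if $p_i$ is replaced by $0$ at a loose vertex. This proves (4.2) with $z\in\mathbb R^C$.

Let $e=(u,v)$. By (2.1), some maximizing set avoids $u$ when $z_e=1$, and some maximizing set contains $v$ when $z_e=0$. Keeping that set shows that the bracket in (4.2) does not decrease as $z_e$ rises above $1$ or falls below $0$. So $z$ may be confined to $[0,1]^C$. For a general $C$, carry out the minimization in two stages.

Minimizing a submodular function over some of its variables, within a box, leaves it submodular. Hence $Z$ is submodular in the potentials, by (III) and (4.2). Since $\tau_i=Z|_{\zeta_i=0}-Z|_{\zeta_i=1}$, the last assertion follows.

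We note a consequence of (4.1) and (4.2). Let $Z_0$ be the value when a given arc is cut with zero potentials. If that arc is instead intact, or cut with any potentials in $[0,1]$, then

(4.3) $\quad Z_0-2\le Z\le Z_0.$

**Lemma 3.** Let $\Lambda$ be a set of loose vertices, all of potential $0$. Let $\tau_i^+$ be the thresholds after all potentials on $\Lambda$ are raised to $1$, and put $D(\Lambda)=\sum_{i\in\Lambda}(\tau_i^+-\tau_i)$. If $Z(\theta)$ is the value with potentials $\theta\in[0,1]^\Lambda$ on $\Lambda$, then

(4.4) $\quad 0\le Z-Z(\theta)-\sum_{i\in\Lambda}\min(\tau_i,\theta_i)\le D(\Lambda).$

If $\Lambda$ is the set of ends of a set $C$ of arcs, and $Z'$ is the value with these arcs restored, then

(4.5) $\quad 0\le Z-Z'-\sum_{(u,v)\in C}\min(\tau_u,\tau_v)\le D(\Lambda).$

*Proof:* Raise the potentials one at a time. When $i$ is treated, its threshold lies in $[\tau_i,\tau_i^+]$ by Lemma 2, so (4.1) gives (4.4). Then (4.5) follows from (4.2), (4.4) and the identity
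$$\min_{0\le z\le1}[z-\min(a,z)-\min(b,z)]=-\min(a,b)\qquad(a,b\in[0,1]).$$

**Lemma 4.** Let every arc be cut, let $\zeta\in[0,1]^V$ have thresholds $\tau$, and put $\xi=(\zeta+\tau)/2$. Then

(4.6) $\quad g(\xi)+\tfrac12\xi(V)=g(\zeta)+\sum_{i\in V}\bigl[\tfrac12\min(\zeta_i,\tau_i)+\tfrac14(\zeta_i-\tau_i)\bigr].$

*Proof:* Let $S$ maximize $f-\zeta$. Then $\zeta_i\le\tau_i\le\mu_i$ for $i\in S$, and $\mu_i\le\tau_i\le\zeta_i$ for $i\notin S$. For any $S'$ and any $i\in S\triangle S'$ we have
$$(f-\zeta)(S)-(f-\zeta)(S')\ge|\mu_i-\zeta_i|\ge|\tau_i-\zeta_i|.$$
Replacing $\zeta$ by $\xi$ lowers the left-hand side by $\frac12\sum_{i\in S\triangle S'}|\tau_i-\zeta_i|$. It thus remains nonnegative if $|S\triangle S'|\le2$. By (II), $S$ also maximizes $f-\xi$. Hence
$$g(\xi)=g(\zeta)-\tfrac12\sum_i\bigl(\tau_i-\min(\zeta_i,\tau_i)\bigr),$$
which is equivalent to (4.6).

## 5. Formula for the Optimal Value

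For probability laws $F,G$ on $[0,1]$, put $\langle F,G\rangle=\mathbb E\min(a,b)$, where $a$ and $b$ are independent with these laws.

**Definition.** Let $\mathbf F=(F_j,G_j)_{j\le k}$ be a family of laws on $[0,1]$. Cut every arc, and draw independent potentials $\zeta_i$, with law $F_j$ on $V_1^j$ and law $G_j$ on $V_2^j$. Put

(5.1) $\quad \Phi(\mathbf F)=\mathbb E\,g(\zeta),\qquad\Psi(\mathbf F)=\Phi(\mathbf F)+\sum_jN_j\langle F_j,G_j\rangle.$

We call $\Psi(\mathbf F)$ the *Bethe value*. We call $\mathbf F$ an *equilibrium* if, for every $j$, the threshold of a uniformly chosen vertex of $V_1^j$ has law $G_j$, and that of a uniformly chosen vertex of $V_2^j$ has law $F_j$.

These notions involve no wiring. They refer only to the maximization of a single $M^\natural$-concave function, which can be done greedily.

**Theorem 2.** Let $f$ be $M^\natural$-concave and satisfy (2.1). Then equilibria exist, $\Psi$ attains a minimum $\Psi^*$ on them, and

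(5.2) $\quad |\mathbb E\operatorname{opt}(\pi)-\Psi^*|\le C_0\,nN^{-1/8},$

where $C_0$ is an absolute constant. An equilibrium attains $\Psi^*$ whenever $F_j$ and $G_j$ have no common atom for any $j$.

Since $\sum_j\sqrt{N_j}\le nN^{-1/2}$, Theorems 1 and 2 together yield the following.

**Corollary 3.** In Example 2 with $W\le1$, the actual matrix satisfies
$$|\mathbb E\,\delta(T_\pi)-\Psi^*|\le(C_0+4)\,nN^{-1/8}.$$

**Remark 3.** Different equilibria may have different values. In Example 1 take one cable, $w=0$, and uniform matroids of ranks $r_1,r_2$ strictly between $0$ and $n$. For each $c\in[0,1]$, the point mass at $c$ on both sides is an equilibrium, with $\Psi=(1-c)r_1+cr_2$. The least of these values is the optimum $\min(r_1,r_2)$.

## 6. Proof of the Formula

The *$m$-fold cover* of the problem is given by the direct sum of $m$ copies of $f$. Its $j$-th cable is the union of the copies of the $j$-th cable, so that the random wiring mixes the copies. It satisfies (2.1), and its function $\Phi$ is $m$ times the original one. We denote its optimum by $\operatorname{opt}_m$.

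We shall show that passing to a cover hardly changes the expected optimum per copy (Lemma 5), and then evaluate large covers (Lemma 6). All implied constants are absolute.

**Lemma 5.** For every $m$, we have $\bigl|\mathbb E\operatorname{opt}-\frac1m\mathbb E\operatorname{opt}_m\bigr|=O(nN^{-1/8})$.

*Proof:* We cut the arcs gradually in both problems. The construction and the estimates are written for the cover. For the original problem, read $m=1$.

**⟨1: Layers and runs⟩** Put $H=\lfloor N^{1/8}\rfloor$, $M=H^5$, $L=H^6$ and $R=H^7$. Put $d_j=\lfloor N_j/R\rfloor$ and $d=\sum_jd_j$, so that $dR\le n\le2dR$.

Generate the wiring by ordering all sides uniformly and independently, and joining equal positions. Divide the positions of cable $j$ into $R$ blocks of size $md_j$ and a remainder. The $t$-th blocks of all the cables form *layer $t$*, which has $md$ arcs. The remainders and the first $L$ layers contain at most $2mn/H$ arcs in all.

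For $h=0,\dots,H$, *run $h$* proceeds as follows.

(i) Cut the remainders and the first $L$ layers. Give potential $1$ to all vertices of the first $hM$ layers, and potential $0$ to the other loose vertices.

(ii) For $t=L+1,\dots,R$ in turn, cut layer $t$ with zero potentials, and call the resulting random state $\sigma(h,t)$. Then replace these zeros by fresh independent potentials, with law $F_j^{h,t}$ on the first side of cable $j$ and law $G_j^{h,t}$ on the second side.

Let $P_j^{h,t}$ and $Q_j^{h,t}$ be the unconditional laws of the thresholds in $\sigma(h,t)$ at a position of layer $t$, on the first and the second side of cable $j$ respectively. We use the same laws $F,G$ in both problems, defined recursively in $t$ by

(6.1) $\quad F_j^{h,t}=Q_j^{h,t}\text{ of the original problem},\qquad G_j^{h,t}=P_j^{h,t}\text{ of the cover}.$

All these laws are stochastically nondecreasing in $h$. Indeed, if this holds before step $t$, we may couple $\sigma(h,t)$ and $\sigma(h+1,t)$ with the same orderings and with ordered potentials. Lemma 2 then gives the assertion at step $t$.

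For $h<H$, let $\Delta(h,t)\ge0$ be the expected sum of the thresholds of layer $t$ in $\sigma(h+1,t)$, minus the same quantity in $\sigma(h,t)$. Then

(6.2) $\quad \sum_{h<H}\Delta(h,t)\le2md.$

**⟨2: Approximate additivity⟩** Fix $h<H$ and $t$, and omit them from the notation. In $\sigma(h,t)$, let $\Lambda_0$ be the vertex set of layer $t$. Let $\Lambda$ consist of $\Lambda_0$ and the vertices of the layers $hM+1,\dots,(h+1)M-1$. We claim that

(6.3) $\quad \mathbb E\,D(\Lambda_0)\le\Delta,\qquad\mathbb E\,D(\Lambda)\le M\Delta.$

Raise the potentials on $\Lambda$ to $1$, and consider the threshold $\tau_i^+$ at a vertex position $i$ of layer $t$. Interchange the potentials of layers $t$ and $(h+1)M$, except at $i$ and its counterpart. The law of the threshold at $i$ is unchanged, because both layers are loose and the orderings are uniform.

Apart from the potential at $i$, which is irrelevant, the potentials are now dominated by those of $\sigma(h+1,t)$ under the above coupling. Lemma 2 therefore gives
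$$\mathbb E\sum_{i\in\Lambda_0}(\tau_i^+-\tau_i)\le\Delta.$$
This sum is at least $D(\Lambda_0)$, again by Lemma 2. By symmetry, each of the $M$ layers of $\Lambda$ contributes equally to $\mathbb E\,D(\Lambda)$. This proves (6.3).

**⟨3: Approximate independence⟩** Let $(u_e,v_e)$, $e=1,\dots,md$, be the arcs of layer $t$. We claim that

(6.4) $\quad \sum_e\mathbb E\min(\tau_{u_e},\tau_{v_e})=m\sum_jd_j\langle P_j,Q_j\rangle+O(\Delta+md/H).$

Let $u_{e,1},\dots,u_{e,M}$ be the vertices in the positions corresponding to $u_e$ in the $M$ layers of $\Lambda$. They are loose, lie on the same side, and have the same potential. Hence $(\tau_{u_{e,r}},\tau_{v_e})$ has the same law for every $r$.

For $\theta\in[0,1]^{md}$, let $Y(\theta)$ be the decrease in value when each $u_{e,r}$ is given potential $\theta_e$. Put $y(\theta)=\mathbb E\,Y(\theta)$. By (4.4), simultaneously for all $\theta$,
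$$0\le Y(\theta)-\sum_{e,r}\min(\tau_{u_{e,r}},\theta_e)\le D(\Lambda).$$
Let $\Theta$ be the random vector $(\tau_{v_e})_e$. By (6.3), $\mathbb E\,Y(\Theta)/M$ is within $\Delta$ of the left-hand side of (6.4). Likewise $\mathbb E\,y(\Theta)/M$ is within $\Delta$ of $m\sum_jd_j\langle P_j,Q_j\rangle$. It remains to bound $\mathbb E\sup_\theta|Y(\theta)-y(\theta)|$.

By (4.3), a transposition in one ordering, or a change of one potential, changes $Y(\theta)$ by $O(1)$. Expose the positions and the potentials one at a time. The Azuma–Hoeffding inequality [16] shows that $Y(\theta)-y(\theta)$ is sub-Gaussian with variance parameter $O(mdR)$.

The grid of mesh $1/R$ has $(R+1)^{md}$ points, and rounding $\theta$ to it changes $Y$ by at most $mdM/R\le md$. The bound for a maximum of sub-Gaussian variables thus gives
$$\mathbb E\sup_\theta|Y(\theta)-y(\theta)|=O\bigl(md\sqrt{R\log(R+1)}\bigr)=O(Mmd/H).$$
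This proves (6.4).

**⟨4: Comparison of the two problems⟩** Let $z_t$ be the expected value at the end of step $t$, and $z_L$ that at the end of (i). Apply (4.4) and (4.5) to $\Lambda_0$, and use (6.3) and (6.4). We obtain
$$\frac{z_t-z_{t-1}}m=\sum_jd_j\bigl[\langle P_j,Q_j\rangle-\langle P_j,F_j\rangle-\langle Q_j,G_j\rangle\bigr]+O\Bigl(\frac\Delta m+\frac dH\Bigr).$$
In the original problem $F_j=Q_j$, and in the cover $G_j=P_j$. In both, therefore, the bracket equals $-\langle F_j,G_j\rangle$.

By (6.2) we can choose one $h<H$ for which $\sum_t\Delta(h,t)/m\le4n/H$ in both problems. For this run, $(z_R-z_L)/m$ is the same in both, up to $O(n/H)$. Also $z_L=\mathbb E\operatorname{opt}_m+O(mn/H)$ by (4.3).

At the end every arc is cut. On each side, average the laws of the potentials over all positions. This gives a family $\bar{\mathbf F}$, which is the same for both problems.

Compare the potentials on a side of cable $j$ with an independent sample of equal size from the averaged law. For each $x$, the numbers of terms exceeding $x$ in the two lists have the same mean, and variances at most $mN_j/4$. Integrating over $x$, we see that the sorted lists have expected $\ell_1$-distance at most $\sqrt{mN_j}$.

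Both lists are placed on the vertices in uniformly random order, so we may place the sorted lists by the same random permutation. Since $g$ is 1-Lipschitz in $\ell_1$, we get
$$z_R/m=\Phi(\bar{\mathbf F})+O\Bigl(\sum_j\sqrt{N_j}\Bigr)$$
in both problems. The lemma follows.

**Lemma 6.** The minimum $\Psi^*$ exists, and $\frac1m\mathbb E\operatorname{opt}_m\to\Psi^*$ as $m\to\infty$. Every equilibrium without common atoms attains it.

*Proof:*

**⟨1: Perturbed equilibria⟩** Let $\varepsilon\ge0$, and let $\eta$ be uniform on $[0,\varepsilon]$. Define an *$\varepsilon$-equilibrium* as in §5, except that an independent copy of $\eta$ is added to each potential on $V_1$ and subtracted from each potential on $V_2$ before the thresholds are computed.

These are the fixed points of a map on families of laws on $[0,1]$. By Lemma 2 the map is weakly continuous and preserves stochastic order. Its iterates from the point masses at $0$ increase to a fixed point, so $\varepsilon$-equilibria exist. By continuity, any weak limit of $\varepsilon$-equilibria as $\varepsilon\to0$ is an equilibrium.

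**⟨2: An iteration on the cover⟩** Fix an $\varepsilon$-equilibrium $\mathbf F$. Give each arc $e$ of the cover an independent copy $\eta_e$ of $\eta$. Draw independent initial values $\tau_i^0$, with law $G_j$ on the first side of cable $j$ and law $F_j$ on the second. For $t\ge1$ and each arc $e=(u,v)$, put

(6.5) $\quad \zeta_u^t=\tau_v^{t-1}+\eta_e,\qquad\zeta_v^t=\tau_u^{t-1}-\eta_e.$

Let $\tau^t$ be the thresholds when every arc is cut and the potentials are $\zeta^t$. Then $\tau_i^t$ depends only on the potentials at the other vertices of the copy containing $i$.

Explore the wiring from one copy, or from a random arc, to a fixed depth. With probability tending to 1 as $m\to\infty$, each arc leads to a new copy. In the limit we get a tree of copies, each entered at a vertex which is uniform on the appropriate side, independently of the others. We call the name of this vertex in $V$ the *label* of the copy.

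In this tree the values arriving at a copy come from disjoint branches, and so are independent. By induction on $t$, they have the laws prescribed in the definition of an $\varepsilon$-equilibrium. In particular $\tau_i^t$ is independent of $\zeta_i^t$. All quantities below are bounded per copy, so their expectations converge to those in the tree.

**⟨3: Upper bound⟩** Take $\varepsilon=0$. Let $\bar\xi$ be the average of $\xi^t=(\zeta^t+\tau^t)/2$ over $t=1,\dots,J$. By (6.5), the sum defining $\bar\xi_u-\bar\xi_v$ telescopes on every arc, and $|\bar\xi_u-\bar\xi_v|\le1/J$.

A set $S$ containing one end of each arc therefore has $\bar\xi(S)\le\frac12\sum_i\bar\xi_i+mn/J$. Writing $g_m$ for the function (1.1) of the cover, and using its convexity, we get
$$\operatorname{opt}_m\le\frac1J\sum_{t=1}^J\Bigl[g_m(\xi^t)+\frac12\sum_i\xi_i^t\Bigr]+\frac{mn}J.$$

Apply (4.6), take expectations, divide by $m$, and let $m\to\infty$. The term $g_m(\zeta^t)$ gives $\Phi(\mathbf F)$. The minima give $\sum_jN_j\langle F_j,G_j\rangle$. The terms $\zeta_i-\tau_i$ cancel between the two sides of each cable. Letting $J\to\infty$, we obtain

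(6.6) $\quad \limsup_m\frac1m\mathbb E\operatorname{opt}_m\le\Psi(\mathbf F)\quad$ for every equilibrium $\mathbf F$.

**⟨4: Lower bound⟩** Suppose that $\varepsilon>0$, or that $\varepsilon=0$ and there are no common atoms. In the tree we then have $\tau_i^t\ne\zeta_i^t$ almost surely.

Let $S^t$ attain $g_m(\zeta^t)$, being chosen by a fixed rule in each copy. On the first sides we have $\mu_i\le1$ by (2.1), and $\zeta_i^t\ge0$. On the second sides we have $\mu_i\ge0$ and $\zeta_i^t\le1$. Consequently, when $\tau_i^t\neq\zeta_i^t$, we have $i\in S^t$ if and only if $\tau_i^t>\zeta_i^t$.

Let $f_m$ be the direct sum defining the cover, and let $a_j\sim G_j$, $b_j\sim F_j$ and $\eta$ be independent. The perturbation lowers $\Phi$ by at most $\varepsilon n$. Since $f_m(S^t)=g_m(\zeta^t)+\zeta^t(S^t)$, we get
$$\lim_m\tfrac1m\mathbb E f_m(S^t)\ge\Phi(\mathbf F)-\varepsilon n+\sum_jN_j\,\mathbb E\bigl[(b_j+\eta)\mathbf 1_{a_j>b_j+\eta}+(a_j-\eta)\mathbf 1_{a_j<b_j+\eta}\bigr].$$
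The last bracket is almost surely at least $\min(a_j,b_j)-\varepsilon$. Hence

(6.7) $\quad \lim_m\frac1m\mathbb E f_m(S^t)\ge\Psi(\mathbf F)-2\varepsilon n.$

Put $x_i=\mathbb P(i\in S^t\mid\pi)$. Take a minimizing $z$ in (4.2), with $C$ the set of all arcs; it depends only on $\pi$. Substituting $S^t$ in the maximum defining $Z_C(z)$, and averaging, gives

(6.8) $\quad \operatorname{opt}_m\ge\mathbb E[f_m(S^t)\mid\pi]-\sum_{(u,v)\in\pi}|x_u+x_v-1|.$

In the tree around an arc $e=(u,v)$, let $p_{s,t}$ be the conditional probability of $\tau_u^s>\tau_v^t+\eta_e$, given all the labels. Then
$$x_u+x_v-1=p_{t,t-1}-p_{t-1,t}.$$

The variable $p_{s,t}$ depends only on the labels of the first $s$ generations of copies on the side of $u$ and the first $t$ generations on the side of $v$. Passing from $s$ to $s+1$ replaces the initial values $\tau^0$ at generation $s+1$ by the values $\tau^1$. Given the earlier labels and the earlier $\eta$'s, these are independent and have the same laws as the initial values, because $\mathbf F$ is an $\varepsilon$-equilibrium. The same holds for $t$.

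Thus $p_{s,t}$ is a bounded martingale in both indices, and by orthogonality of martingale increments
$$\|p_{t,t-1}-p_{t-1,t}\|_2\le2\|p_{t,t}-p_{t-1,t-1}\|_2\to0\qquad(t\to\infty).$$
Take expectations in (6.8), let $m\to\infty$, and then let $t\to\infty$. With (6.7) this gives

(6.9) $\quad \liminf_m\frac1m\mathbb E\operatorname{opt}_m\ge\Psi(\mathbf F)-2\varepsilon n.$

**⟨5: Conclusion⟩** Choose a weakly convergent sequence of $\varepsilon$-equilibria with $\varepsilon\downarrow0$, and let $\mathbf F^*$ be its limit. It is an equilibrium. Since $\Psi$ is weakly continuous, (6.9) shows that the lower limit is at least $\Psi(\mathbf F^*)$.

By (6.6), the limit therefore exists, equals $\Psi(\mathbf F^*)$, and is at most the Bethe value of every equilibrium. The assertion on equilibria without common atoms follows from (6.9) with $\varepsilon=0$.

Letting $m\to\infty$ in Lemma 5 and applying Lemma 6, we obtain Theorem 2.
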